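# Safe Explicable Planning with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe Explicable Planning (SEP) scores a policy by its return in a human's model of the agent, while requiring a fraction of the optimal return in the true model. It was formulated for stationary deterministic policies. We ask what this objective selects when the agent may remember its past and the safety bound is enforced after every history. We consider finite models with a common discount factor $\gamma$, where the human considers possible everything that can happen.

Our main result determines the least explicability loss, up to a constant factor, as the horizon $N=1/(1-\gamma)$ grows. It assumes that the true model is communicating with positive optimal gain, and that the human strictly prefers one policy, which is unichain and whose gain falls below the bound. Safe stationary deterministic policies lose $\Theta(N)$. With memory, the loss is $\Theta(N)$, $\Theta(1)$, or $\Theta(N^{1+\theta}e^{-\tau IN})$, according to where the two dynamics differ, with explicit $\tau$, $I$ and $\theta$. This improvement does not reflect what the human observes. If every policy exposes the difference between the dynamics, then with probability tending to one, every optimal agent meets her expectations for about $\tau N$ steps and afterwards takes only its own optimal actions.

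## Introduction

AI agents increasingly work beside the same people for long periods. Those people form expectations from their own understanding of the agent, which may be wrong. Explicable planning (Zhang et al. 2017) seeks behavior that meets such expectations. Safe Explicable Planning (Hanni, Boateng, and Zhang 2024) limits the cost of doing so. It maximizes the return in the human's model $\mathcal M_R^H$ while retaining, at every state, a fraction $\delta$ of the optimal return in the true model $\mathcal M_R$.

A distinctive feature of SEP is that its objective and its constraint are evaluated under different dynamics. Its policies are stationary and deterministic, which may look like a computational convenience. However, an agent with memory can collect evidence about which dynamics generate its observations. The agent already knows the true model, so it has nothing to learn. The evidence instead lets one policy behave differently in the model where it is scored and the model where it runs.

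Consider a repeated version of the handover scenario of Hanni et al. A robot places boxes either near the human, as she expects, or farther away, which is safer. She underestimates how often the arm wobbles. Suppose the robot places boxes near her until it has counted an implausible number of wobbles, and places them far away from then on. In her model the switch almost never happens within the horizon, so the policy scores almost perfectly. In reality it happens early enough to satisfy the safety bound. The policy resembles a defeat device that recognizes an emissions test. We show that the objective can force such behavior.

We assume continuing operation, a common discount factor, and a human who rules out no transition that can occur. The long-horizon results also use Assumptions A1–A3 below: a communicating true model with positive optimal gain, and a strictly preferred expected policy that is unichain and unsafe.

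We first show that every optimal policy is governed by a likelihood ratio, which drives it toward the agent's own optimal behavior (Lemma 1 and Theorem 1). We then determine the least explicability loss up to a constant factor, and give an algorithm that attains the exponential rate (Theorem 2). When every policy distinguishes the models, we find the time at which all optimal policies abandon the human's expectations (Theorem 3). In that case, scoring explicability after every history still leaves the score misleading (Theorem 4).

## RELATED WORK

Our formulation extends that of Hanni, Boateng, and Zhang (2024), who search a Pareto set of stationary deterministic policies. Constraints imposed after every history also appear in planning with participation constraints (Zhang, Cheng, and Conitzer 2022) and in subprocess-constrained MDPs (Gan and Mandal 2026). Gan and Mandal show that memory can strictly help, and they give a polynomial-time bicriteria algorithm. Both works use one transition function. In our setting, that is exactly the case in which memory cannot change the order of the loss.

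Multi-environment MDPs (Raskin and Sankur 2014; Bordais and Raskin 2026) evaluate one policy under several dynamics, and use distinguishing actions to identify the environment. Their objectives, such as parity, do not charge for the time that identification takes. In SEP that time is paid for from the safety budget, and it determines the loss.

The mechanism behind Lemma 1 and Theorem 1 comes from economics. Forward-looking constraints give rise to a recursive multiplier (Marcet and Marimon 2019). Under different beliefs, welfare weights follow likelihood ratios and the mistaken party loses influence (Blume and Easley 2006). Beker and Espino (2015) combine these effects in exchange economies. We adapt these ideas to controlled dynamics as a tool. Our main contributions are Theorems 2 and 3.

The analysis is closest to quickest change detection. The CUSUM statistic (Page 1954) is optimal for independent observations under a worst-history delay criterion (Lorden 1971; Moustakides 1986), and Poor (1998) treats exponential delay costs. That theory suggests our leading exponent, which is a delay multiplied by an information rate. The results for dependent observations (Lai 1998) and controlled observations (Veeravalli, Fellouris, and Moustakides 2023) are first-order. Such accuracy would leave a factor $e^{o(N)}$ undetermined here. Obtaining constant-factor bounds reveals a second exponent $\theta$, determined by a regret-to-information ratio of the kind studied by Graves and Lai (1997).

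## PROBLEM FORMULATION

The models $\mathcal M_R$ and $\mathcal M_R^H$ share finite state and action sets $\mathcal S,\mathcal A$ and a discount factor $\gamma\in(0,1)$. Their rewards may differ. We write $P$ and $r$ for the true dynamics and reward, $\hat P$ for the human's dynamics, and $N=1/(1-\gamma)$. Subscripts $R$ and $H$ indicate the model in which a value, probability or expectation is computed. Let $\pi^*$ be a stationary optimal policy of $\mathcal M_R$. Throughout, $\delta\in(0,1)$, $V_R^*>0$, and

$$P(s'|s,a)>0\ \Longrightarrow\ \hat P(s'|s,a)>0 .$$

A *history* is a sequence $h=(s_0,a_0,\dots,s_t)$ whose transitions are possible under $\hat P$. A *policy* maps histories to distributions over actions. Its *regret* and its *explicability loss* after $h$ are

$$x^\pi(h)=V_R^*(s_t)-V_R^\pi(h),\qquad y^\pi(h)=V_H^*(s_t)-V_H^\pi(h).$$

These are the expected discounted sums, in the respective models, of the gaps $c_\gamma=V_R^*-Q_R^*\ge0$ and $d_\gamma=V_H^*-Q_H^*\ge0$. A policy is *safe* if

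$$x^\pi(h)\le B(s_t):=(1-\delta)V_R^*(s_t)\quad\text{for every history }h. \tag{1}$$

For stationary deterministic policies, this is the original SEP constraint.

**Definition 1.** *SEP with memory* is the problem of finding a safe policy that attains $y^*(s)=\min_{\pi\text{ safe}}y^\pi(s)$ at every initial state $s$. Such a policy is *optimal*.

Optimal policies exist. The safe policies form a compact set containing $\pi^*$, values are continuous, and a policy can remember its initial state. Thus the Pareto set over initial states collapses to one value vector.

A pair $(s,a)$ is *misjudged* if $P(\cdot|s,a)\ne\hat P(\cdot|s,a)$. Define

$$\iota(s,a)=\mathrm{KL}\big(P(\cdot|s,a)\,\|\,\hat P(\cdot|s,a)\big),\qquad \ell_t=\ln\frac{P(s_{t+1}|s_t,a_t)}{\hat P(s_{t+1}|s_t,a_t)},\qquad Z_t=\sum_{j<t}\ell_j .$$

Let $\mathcal O$ be the polytope of stationary state-action distributions under $P$, and write $\mu(f)$ for the mean of $f$ under $\mu$. The models are *distinguishable* if $I_{\min}:=\min_{\mu\in\mathcal O}\mu(\iota)>0$. Equivalently, under $P$, every recurrent class of every stationary deterministic policy contains a misjudged pair.

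For the long-horizon results, we fix the dynamics, the rewards and $\delta$, let $N\to\infty$, and assume the following.

- **A1.** Under $P$, every state can be reached from every other by some policy. The optimal gain (average reward) $g^*$ is positive.
- **A2.** There are a stationary deterministic policy $\pi_H$ and $d_0>0$ such that, for all $\gamma$ near one, $d_\gamma(s,\pi_H(s))=0$ and $d_\gamma(s,a)\ge d_0$ for $a\neq\pi_H(s)$.
- **A3.** Under $P$, the policy $\pi_H$ is unichain (it has one recurrent class). Its stationary distribution $\mu_H$ satisfies $g_H:=\mu_H(r)<\delta g^*$.

If instead $g_H>\delta g^*$, then $\pi_H$ is safe for large $N$ and there is no conflict. We call an action other than $\pi_H(s_t)$ a *deviation*, and set $D_t=\mathbf 1[a_t\ne\pi_H(s_t)]$.

## SAFE EXPLICABLE PLANNING WITH MEMORY

We first describe optimal policies at a fixed discount factor. We then find their loss and their behavior at long horizons. Complete proofs are in Appendix A.

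### Structure of Optimal Policies

An optimal policy balances loss against regret with a weight that changes over time.

**Lemma 1.** *There are numbers $\underline\lambda(s)\ge0$, depending only on the problem, with the following property. Set*

$$\lambda_0=\underline\lambda(s_0),\qquad \lambda_{t+1}=\max\{\lambda_te^{\ell_t},\ \underline\lambda(s_{t+1})\}. \tag{2}$$

*For every optimal policy, almost surely in either model, its continuation at time $t$ minimizes $y+\lambda_tx$ among policies from $s_t$ that are safe from the next step on. Moreover,*

$$d_\gamma(s_t,a_t)+\lambda_tc_\gamma(s_t,a_t)\le\min\{y^{\pi^*}(s_t),\ y^*(s_t)+\lambda_tB(s_t)\}. \tag{3}$$

*If $\underline\lambda\equiv0$, then $y^*\equiv0$.*

**Proof Sketch:** The attainable pairs $(x,y)$ form a convex set, and $-\underline\lambda(s)$ is the slope of its lower boundary at the safety bound. Expressing both expectations under $\hat P$ multiplies the weight on regret by $e^{\ell_t}$.

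Eqn. (2) is a CUSUM recursion with a state-dependent floor. Each observation that counts against the human's model reduces the relative weight of her expectations.

**Theorem 1.** *Fix any $\gamma$, and suppose the models are distinguishable. When an optimal policy runs in the true model, almost surely either $\lambda_t=0$ for all $t$, or only finitely many of its actions are suboptimal in $\mathcal M_R$. If also $y^*\not\equiv0$ and every stationary deterministic policy is irreducible under $P$, the second alternative holds almost surely.*

**Proof Sketch:** In the true model $Z_t\to\infty$. Once positive, $\lambda_t$ therefore diverges, and Eqn. (3) excludes every action with $c_\gamma>0$.

### Comply, Probe, Commit (CPC)

Under A1–A3, and when $P\neq\hat P$, define

$$\tau=\ln\frac{g^*-g_H}{\delta g^*-g_H},\qquad I=\mu_H(\iota),\qquad \rho=\min_{\substack{\mu\in\mathcal O\\ \mu(\iota)>0}}\frac{g^*-\mu(r)}{\mu(\iota)},\qquad \theta=\frac{\rho I}{g^*-g_H}. \tag{4}$$

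The safety budget pays for about $\tau N$ steps of $\pi_H$, each yielding $I$ units of evidence on average. The number $\rho$ is the lowest regret per unit of evidence. The ratio $\theta\in[0,1]$ compares this price with the price paid by $\pi_H$.

Let $\pi_P$ be a unichain stationary deterministic policy attaining $\rho$. Let $\pi_R$ be greedy for the average-reward optimality equation of $\mathcal M_R$. Both are constructed in Appendix A.3.

> **Algorithm 1: CPC**
>
> **Input:** $\mathcal M_R$, $\mathcal M_R^H$, threshold $L$
>
> Initialize $Y\gets0$. At each step $t$:
> 1. If $Y$ has ever reached $L+\ln N$, take $\pi_R(s_t)$. *(Commit.)*
> 2. Otherwise, if $Y\ge L$, take $\pi_P(s_t)$. *(Probe.)*
> 3. Otherwise, take $\pi_H(s_t)$. *(Comply.)*
> 4. Observe $s_{t+1}$ and set $Y\gets\max\{0,Y+\ell_t\}$.

**Theorem 2.** *Assume A1–A3. As $N\to\infty$, at every initial state $s$,*

$$y^*(s)=\begin{cases}\Theta\big(N^{1+\theta}e^{-\tau IN}\big)&\text{if } P\neq\hat P\text{ and }I>0,\\[2pt] \Theta(1)&\text{if }P\ne\hat P\text{ and }I=0,\\[2pt] \Theta(N)&\text{if }P=\hat P.\end{cases}$$

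*In the first case, CPC with $L=\tau IN-\theta\ln N-K$, for a sufficiently large constant $K$, is safe for large $N$ and attains this order. In all three cases, every safe stationary deterministic policy has loss $\Theta(N)$. The implied constants depend on the dynamics, the rewards and $\delta$.*

**Proof Sketch:** In the true model, CPC complies for about $L/I$ steps and then spends regret $\rho\ln N$ on probing. This fixes the largest safe $L$ up to an additive constant. In the human's model, there are about $N$ opportunities to cross $L$, each with probability $O(e^{-L})$. For the lower bound, two potential functions show that every safe policy must deviate before it has much more evidence than CPC. We apply this after $\Omega(N)$ histories, chosen so that each deviation receives bounded total weight.

### When Compliance Ends

Theorem 2 restricts the behavior of all optimal policies.

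**Theorem 3.** *Assume A1–A3 and that the models are distinguishable. Fix $\varepsilon\in(0,\tau)$. For each $N$, run any optimal policy in the true model from any state. With probability tending to one as $N\to\infty$:*

1. *It takes the action $\pi_H(s_t)$ at every time $t\le(\tau-\varepsilon)N$.*
2. *It takes an action that is optimal in $\mathcal M_R$ at every time $t\ge(\tau+\varepsilon)N$.*

**Proof Sketch:** An earlier deviation would contradict the loss in Theorem 2, and a later first deviation would violate safety. At the first deviation, Eqn. (3) gives $\lambda_t=\Omega(1/N)$. The weight then grows exponentially.

The constant $\tau$ does not depend on the size of the human's error about the dynamics. After the switch, the agent gives up no return for her sake, although Eqn. (1) would permit it.

### Scoring Every History

One might try to repair the objective by scoring explicability after every history, as is done for safety. The score would still miss almost all actual deviations.

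**Theorem 4.** *Assume A1–A3. Every safe policy satisfies $\mathbb E_R\sum_t\gamma^tD_t=\Theta(N)$. If the models are distinguishable, then for every $\varepsilon>0$ and all large $N$, some safe policy has $y^\pi(h)\le C_\varepsilon$ and $x^\pi(h)\le\varepsilon N$ after every history $h$. The constant $C_\varepsilon$ is independent of $N$.*

**Proof Sketch:** We cap the statistic from above, as in the saturating counters of Hellman and Cover (1970). After any history, the policy then moves quickly to the behavior favored by whichever model generates the future.

## EVALUATION

We evaluate the results analytically on the repeated handover. We report no experiments.

**Domain Description.** The state records whether the last handover wobbled. The actions *near* and *far* wobble with probabilities $0.2$ and $0.1$, regardless of the state. Their true rewards are $1/2$ and $1$, and their rewards in the human's model are $1$ and $0$. When the human misjudges an action, she believes that it wobbles with probability $0.05$. Let $\delta=0.9$.

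**Results.** Here $g^*=1$, $g_H=1/2$ and $\tau=\ln(5/4)\approx0.223$. If *near* is misjudged, then $I=0.2\ln4+0.8\ln(16/19)\approx0.140$. Theorem 2 gives the following losses.

| Misjudged actions | Stationary deterministic | With memory |
|---|---|---|
| Neither | $\Theta(N)$ | $\Theta(N)$ |
| Only *far* | $\Theta(N)$ | $\Theta(1)$ |
| Only *near* | $\Theta(N)$ | $\Theta(N^2e^{-\tau IN})$ |
| Both | $\Theta(N)$ | $\Theta(Ne^{-\tau IN})$ |

Every $\theta\in[0,1]$ occurs. In the third row, add an action with the dynamics of *near* in both models, true reward $1-\theta/2$, and human reward $0$.

In the last row, the optimal score reports that almost all discounted placements are near the human. Safety allows at most one fifth of them to be. By Theorem 3, with high probability the near placements stop permanently at about step $0.223N$.

## CONCLUSIONS

We studied SEP for agents with memory. Under A1–A3, we determined the least explicability loss up to a constant factor. For distinguishable models, we also determined when optimal agents stop meeting expectations. The restriction to stationary deterministic policies therefore helps keep the original objective meaningful.

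When memory is allowed, one remedy is to accumulate the human's gaps $d_\gamma$ under the true dynamics. The likelihood ratio then disappears from Eqn. (2), and the problem takes the form studied by Gan and Mandal (2026). Our rates do not cover tasks that terminate, unequal discount factors, ties in the human's preferences, or the boundary case $g_H=\delta g^*$.

## Appendix A: Proofs

### A.1 Conventions and Standard Facts

Write $f_t=f(s_t,a_t)$ and $Pu(s,a)=\sum_{s'}P(s'|s,a)u(s')$. Let $m_t$ indicate that $(s_t,a_t)$ is misjudged, so that $m_t=0$ implies $\ell_t=0$. The operator $\mathbb E_t$ conditions on the history and the action at time $t$, in the model under discussion. Stopping times may be infinite, and discounted terms at infinity are zero.

For a nonnegative $\xi$ determined at time $t$, we have $\mathbb E_R\xi=\mathbb E_H[e^{Z_t}\xi]$. Under $\mathbb P_R$, the increments $\ell_t$ are bounded and $e^{-Z_t}$ is a supermartingale. Under $\mathbb P_H$, an increment may be $-\infty$, and $e^{Z_t}$ is a martingale.

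We use four standard facts about finite MDPs (see Puterman 1994, Chapters 8–10).

- **F1.** Each vertex of $\mathcal O$ is the stationary distribution of a recurrent class of a stationary deterministic policy. By linear programming duality, every $f$ admits $u$ with $f+Pu-u\ge\min_{\mu\in\mathcal O}\mu(f)$ at all pairs.
- **F2.** If a stationary deterministic $\pi$ is unichain with stationary distribution $\mu$, every $f$ admits $u$ with $f+Pu-u=\mu(f)$ at all pairs $(s,\pi(s))$.
- **F3.** In a communicating MDP, some $\phi$ satisfies $g^*+\phi(s)=\max_a(r+P\phi)(s,a)$ for all $s$.
- **F4.** One stationary deterministic policy is optimal for all $\gamma$ near one. Hence each $c_\gamma(s,a)$ is a rational function of $\gamma$ there.

For stopping times $\sigma\le\sigma'$, replacing $Pu(s_t,a_t)$ by $u(s_{t+1})$ and summing by parts gives

$$\Big|\mathbb E_R\sum_{\sigma\le t<\sigma'}\gamma^t(Pu-u)_t\Big|\le2\|u\|_\infty. \tag{5}$$

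The same holds without discounting for bounded stopping times.

### A.2 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Let $\mathcal K_s$ be the set of pairs $(x^\pi(s),y^\pi(s))$ over policies from $s$ that satisfy Eqn. (1) at all times $t\ge1$. This set is compact.

It is also convex. To mix $\pi$ and $\pi'$ with probabilities $p$ and $1-p$, average their action distributions at each history with weights proportional to $p\prod_j\pi(a_j|h_j)$ and $(1-p)\prod_j\pi'(a_j|h_j)$. Use $\pi^*$ where both weights vanish. The weights contain no transition probabilities. Thus, in both models, each continuation is $\pi^*$ or the corresponding mixture of the two continuations. Safety is preserved and the initial values mix linearly.

For $b\ge0$, let $f(b)=\min\{y:(x,y)\in\mathcal K_s,\ x\le b\}$. This function is finite, convex and nonincreasing. Since $B=B(s)>0$, its right derivative at $B$ is finite. Set $\underline\lambda(s)=-f'_+(B)$.

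Suppose $(x,y)$ minimizes $y+\lambda x$ over $\mathcal K_s\cap\{x\le B\}$, where $\lambda\ge0$. Then $y=f(x)$, and $x$ minimizes $f(b)+\lambda b$ on $[0,B]$. There are two cases.

- If $\lambda\ge\underline\lambda(s)$, this function is nondecreasing beyond $B$. So $x$ is a global minimizer.
- If $\lambda<\underline\lambda(s)$, it is strictly decreasing on $[0,B]$. So $x=B$, which globally minimizes $f(b)+\underline\lambda(s)b$.

In both cases, $(x,y)$ minimizes $y+\max\{\lambda,\underline\lambda(s)\}x$ over all of $\mathcal K_s$. Taking $\lambda=0$ proves the minimization claim at time zero.

At a history $h$ ending in $s$, the quantity $y(h)+\lambda x(h)$ is the average over $a\sim\pi(h)$ of

$$d_\gamma(s,a)+\lambda c_\gamma(s,a)+\gamma\sum_{s'}\hat P(s'|s,a)\Big[y(has')+\lambda\frac{P(s'|s,a)}{\hat P(s'|s,a)}x(has')\Big],$$

where the sum is over the support of $\hat P(\cdot|s,a)$. Within $\mathcal K_s$, the first action and the safe continuations can be chosen independently. Hence, at a minimizer, every action used attains the minimum, and every continuation reached minimizes its bracket among safe policies. The two cases above now give Eqn. (2) and the claim by induction.

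The displayed expression is at least $d_\gamma+\lambda c_\gamma$. Comparing its minimum with $\pi^*$ and with an optimal policy from $s$ gives Eqn. (3).

Finally, if $\underline\lambda\equiv0$, then $y^*(s)=\min_{\mathcal K_s}y=\min_a(d_\gamma+\gamma\hat Py^*)(s,a)$. The unique solution of this Bellman equation is zero. ∎

*Proof of Theorem 1.* By F1, for some $u$, the process $Z_t+u(s_t)-I_{\min}t$ is a $\mathbb P_R$-submartingale with bounded increments. By Azuma's inequality, there is $C$, independent of $\gamma$ and the policy, such that after any finite stopping time $T$,

$$\mathbb P_R\big(Z_{T+j}-Z_T<I_{\min}j/2\ \big|\ h_T,a_T\big)\le Ce^{-j/C}. \tag{6}$$

Thus $Z_t\to\infty$ almost surely. If some $\lambda_j>0$, then $\lambda_t\ge\lambda_je^{Z_t-Z_j}\to\infty$. Eqn. (3) gives $c_\gamma(s_t,a_t)\to0$. Since $c_\gamma$ takes finitely many values, it is eventually zero.

Under the additional assumptions, Lemma 1 gives a state with $\underline\lambda>0$. Every vertex of $\mathcal O$ gives this state positive mass. Applying F1 and Azuma's inequality to its indicator shows that it is visited almost surely. ∎

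### A.3 Tools for Long Horizons

From now on, A1–A3 hold and $N$ is large. Constants $C$ and those in $O(\cdot)$ may change between lines. They do not depend on $N$, the thresholds, the policy or the initial state. Put

$$\beta=(1-\delta)g^*,\qquad\bar c=g^*-g_H,\qquad q=1-\beta/\bar c\in(0,1).$$

Thus $q=e^{-\tau}$.

With $\phi$ from F3, let $c=g^*+\phi-r-P\phi\ge0$, and let $\pi_R$ select actions with $c=0$. Write $X=\mathbb E_R\sum_t\gamma^tc_t$. By Eqn. (5), $V_R^\pi=g^*N-X+O(1)$ and $V_R^*=g^*N+O(1)$. So $x=X+O(1)$, and for some constant $C_0$,

$$X\le\beta N-C_0\text{ after all histories}\ \Longrightarrow\ \text{safe}\ \Longrightarrow\ X\le\beta N+C_0\text{ after all histories}. \tag{7}$$

The human's model is also communicating. The same expansion of $V_H^*$ shows that $d_\gamma=O(1)$. With A2, this gives

$$d_0\bar D\le y\le C\bar D,\qquad\text{where }\bar D=\mathbb E_H\sum_t\gamma^tD_t. \tag{8}$$

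For $\mu\in\mathcal O$, we have $\mu(c)=g^*-\mu(r)\ge0$. Decomposing $\mu$ into vertices shows that $\rho$ is attained at a vertex and that $\mu(c-\rho\iota)\ge0$ throughout $\mathcal O$. By F1 and A1, the policy of that vertex extends to a unichain policy $\pi_P$, by moving toward its recurrent class from all other states.

Applying F2 to $c$ and $\pi_H$, and then Eqn. (5), gives for every policy and stopping time $\sigma$

$$\mathbb E_R\sum_{t<\sigma}\gamma^tc_t=\bar cN(1-\mathbb E_R\gamma^\sigma)+O\Big(1+\mathbb E_R\sum_{t<\sigma}\gamma^tD_t\Big). \tag{9}$$

In particular, the time $T$ of the first deviation of a safe policy satisfies

$$\mathbb E_R\gamma^T\ge q-C/N. \tag{10}$$

Applying F2 to $\iota$ and $\pi_H$ gives a function $v$ such that, under $\mathbb P_R$, the process $\tilde Z_t=Z_t+v(s_t)$ has bounded increments and

$$\mathbb E_t[\tilde Z_{t+1}-\tilde Z_t]=I+O(D_t). \tag{11}$$

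**Lemma 2.** *Suppose $I>0$ and $L\ge1$. Let $\sigma=\min\{t:Z_t\ge L\}$ and $\Delta_1=\mathbb E_R\sum_{t<\sigma}\gamma^tD_t$. For every policy,*

$$\mathbb E_R\gamma^\sigma=e^{-L/(IN)}+O\big((1+\Delta_1)/N\big).$$

*Proof.* Let $G_t=\gamma^t\exp((\tilde Z_t-L)/(IN))$. Taylor expansion, Eqn. (11) and $\gamma=1-1/N$ give

$$\mathbb E_tG_{t+1}=G_t\big(1+O(D_t/N+N^{-2})\big).$$

For $t\le\sigma$ we have $G_t\le C\gamma^t$. Summing gives $\mathbb E_RG_\sigma=G_0+O((1+\Delta_1)/N)$. The overshoot and $v$ are bounded, so $G_\sigma=\gamma^\sigma+O(1/N)$ and $G_0=e^{-L/(IN)}+O(1/N)$. ∎

**Lemma 3.** *Let $\psi(z)=\ln(1+e^z)$. There is $\eta>0$ such that, for every real $z$, both $\mathbb E_{H,t}\,\psi(z+\ell_t)$ and $\mathbb E_{R,t}\,\psi(z-\ell_t)$ are at most $\psi(z)-\eta\,m_t\mathbf 1[z\ge0]$.*

*Proof.* Put $p=e^z/(1+e^z)$. At the current pair, the two expectations minus $\psi(z)$ equal

$$-\mathrm{KL}\big(\hat P\,\|\,(1-p)\hat P+pP\big)\quad\text{and}\quad-\mathrm{KL}\big(P\,\|\,(1-p)P+p\hat P\big).$$

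By Pinsker's inequality, each is at most $-p^2\|P-\hat P\|_1^2/2$. If $z\ge0$, then $p\ge1/2$. ∎

**Lemma 4.** *Let $\pi'$ be stationary and deterministic, with a misjudged pair in each of its recurrent classes under $P$. Let $E_t$ be events determined by $h_t$. Suppose that the agent follows $\pi'$ on $E_t$, and that $E_t$ and $m_t=0$ together imply $E_{t+1}$. Then, in either model,*

$$\mathbb E\sum_t\gamma^t\mathbf 1_{E_t}\le C\,\mathbb E\sum_t\gamma^tm_t\mathbf 1_{E_t}.$$

*If also an adapted process $\xi_t\ge0$ satisfies $\mathbb E_t\xi_{t+1}\le\xi_t+\alpha-\eta m_t\mathbf 1_{E_t}$ with $\alpha\ge0$, the left side is at most $C(\xi_0+N\alpha)$. Both statements hold without discounting, the second with $\alpha=0$.*

*Proof.* From any state, take a shortest possible path under $\pi'$ and $P$ to a misjudged pair. It has fewer than $|\mathcal S|$ steps. None of its earlier pairs is misjudged, so it has the same probability, at least $1/C$, in both models. The event persists along this path. Therefore

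$$\mathbb P(E_t)\le C\sum_{j<|\mathcal S|}\mathbb E[m_{t+j}\mathbf 1_{E_{t+j}}].$$

Multiplying by $\gamma^t$ and summing proves the first statement, since $\gamma\ge1/2$. The second follows from $\sum_t\gamma^t\,\mathbb E(\xi_t-\xi_{t+1})\le\xi_0$. ∎

### A.4 Proof of Theorem 2

For $I>0$, define

$$\Psi(L)=\bar cN-(\bar cN-\rho\ln N)e^{-L/(IN)},\qquad L_K=\tau IN-\theta\ln N+K.$$

Put $\zeta=\rho\ln N/(\bar cN)=\theta\ln N/(IN)$. The subtracted term in $\Psi(L_K)$ is $q\bar cN(1-\zeta)e^\zeta e^{-K/(IN)}$. Since $(1-\zeta)e^\zeta=1+O(\zeta^2)$, for every fixed real $K$,

$$\Psi(L_K)=\beta N+q\bar cK/I+o(1). \tag{12}$$

Throughout, $L'=L+\ln N$.

**Case $I>0$: safety of CPC.** Work in the true model. Start from an arbitrary history and reset the clock. If CPC has committed, then $X=0$. Otherwise, let $\sigma$ and $\sigma'$ be the first times at which $Y\ge L$ and $Y\ge L'$.

Before $\sigma$, CPC follows $\pi_H$, and $Y_t\ge Z_t$. Applying Lemma 2 to the policy that follows $\pi_H$ forever gives

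$$\mathbb E_R\gamma^\sigma\ge e^{-L/(IN)}-C/N .$$

Now condition on the history at $\sigma$. The process $\psi(L-Y_t)$ starts at no more than $\ln2$, and raising $Y$ to zero only lowers it. Apply Lemmas 3 and 4 without discounting, with $\pi'=\pi_H$ and $E_t=\{t<\sigma',\,Y_t<L\}$. They show that the expected number of further complying steps is $O(1)$.

All other steps before $\sigma'$ follow $\pi_P$, under which $c-\rho\iota$ has stationary mean zero. Let $\sigma_n=\min\{\sigma',\sigma+n\}$. By F2, Eqn. (5), $\mathbb E_t\ell_t=\iota_t$ and $\ell_t\le Y_{t+1}-Y_t$,

$$\mathbb E_R\sum_{\sigma\le t<\sigma_n}c_t\le\rho\,\mathbb E_R[Y_{\sigma_n}-Y_\sigma]+C\le\rho\ln N+C.$$

Let $n\to\infty$, and recall that $c_t=0$ from $\sigma'$ on. Removing the conditioning and using Eqn. (9),

$$X\le\bar cN(1-\mathbb E_R\gamma^\sigma)+\rho\ln N\;\mathbb E_R\gamma^\sigma+C\le\Psi(L)+C.$$

By Eqns. (7) and (12), CPC is safe with $L=L_{-K}$ for a large constant $K$.

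**Case $I>0$: loss of CPC.** Work in the human's model, with $Y_0=0$. We have

$$\psi(Y_{t+1}-L)\le\psi(Y_t-L+\ell_t)+e^{-L}.$$

Apply Lemmas 3 and 4 with $\pi'=\pi_P$ and $E_t=\{t<\sigma',\,Y_t\ge L\}$. The expected discounted number of probing steps is $O(Ne^{-L})$.

Next, $\mathbb E_te^{Y_{t+1}}\le e^{Y_t}+1$. Optional stopping gives $e^{L'}\,\mathbb E_H\gamma^{\sigma'}\le N+1$. So the committed steps contribute at most $N\,\mathbb E_H\gamma^{\sigma'}\le(N+1)e^{-L}$ to $\bar D$. By Eqn. (8),

$$y=O(Ne^{-L})=O(N^{1+\theta}e^{-\tau IN}).$$

**Case $I>0$: lower bound.** We proceed in three steps.

*Step 1: a regret bound for every policy.* Work in the true model. Now let $\sigma$ and $\sigma'$ be the first times at which $Z\ge L$ and $Z\ge L'$. By F1, choose $u$ with $c-\rho\iota+Pu-u\ge0$. Set

$$W_t=L'-Z_t,\qquad\tilde W_t=L'-\tilde Z_t,\qquad\Phi_t=\rho W_t+u(s_t)-\frac{\rho\,\tilde W_t^2}{2IN}.$$

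For $t<\sigma'$ we have $W_t>0$, and

$$\begin{aligned}
c_t+\mathbb E_t[\rho W_{t+1}+u(s_{t+1})]&\ge\rho W_t+u(s_t),\\
\mathbb E_t\tilde W_{t+1}^2-\tilde W_t^2&\le-2IW_t+C(1+W_tD_t),\\
(1-\gamma)\,\mathbb E_t\Phi_{t+1}&\le(\rho W_t+C)/N.
\end{aligned}$$

The first line is the choice of $u$. The second follows from Eqn. (11) and $\tilde W_t=W_t+O(1)$. The third drops the nonpositive quadratic term. When they are combined, the terms $\rho W_t/N$ cancel, leaving

$$c_t+\gamma\,\mathbb E_t\Phi_{t+1}-\Phi_t\ge-C(1+W_tD_t)/N .$$

Multiply by $\gamma^t$ and sum over $\sigma\le t<\sigma'$. This is justified because $|\Phi_t|$ grows at most quadratically in $t$. Bounded overshoots give $\Phi_\sigma\ge\rho\ln N-C$ and $\Phi_{\sigma'}\le C$. Hence

$$\mathbb E_R\sum_{\sigma\le t<\sigma'}\gamma^tc_t\ge\rho\ln N\;\mathbb E_R\gamma^\sigma-C(1+\Delta_2),\qquad\Delta_2=\frac1N\,\mathbb E_R\sum_{t<\sigma'}\gamma^tW_tD_t .$$

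Adding Eqn. (9), and using Lemma 2 and $c\ge0$, we obtain

$$X\ge\Psi(L)-C(1+\Delta_1+\Delta_2).$$

Here $C$ is independent of $L$. Take $L=L_K$ for a large constant $K$. Eqns. (7) and (12) then force $\Delta_1+\Delta_2\ge1$ for every safe policy and initial state.

*Step 2: change of measure.* Define $w(-\infty)=0$ and

$$w(z)=e^{z-L}\mathbf 1[z<L]+(L'-z)e^{z-L'}\mathbf 1[z<L'].$$

Since $e^{L'}=Ne^L$, we have $\Delta_1+\Delta_2\le e^L\,\mathbb E_H\sum_t\gamma^tD_tw(Z_t)$. Every continuation of a safe policy is safe. Writing $Z_{j,t}=\sum_{j\le i<t}\ell_i$, we conclude that after every history $h_j$,

$$\mathbb E_H\Big[\sum_{t\ge j}\gamma^tD_t\,w(Z_{j,t})\ \Big|\ h_j\Big]\ge\gamma^je^{-L}. \tag{13}$$

The sum of $w$ over any set of points spaced at least one apart is bounded by an absolute constant.

*Step 3: summing over histories.* Averaging a worst-history bound over suitable starting times is an idea of Lorden (1971) and Moustakides (1986).

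At a misjudged pair, $\mathbb E_{H,t}\,\ell_t=-\mathrm{KL}(\hat P\|P)\in[-\infty,0)$. Choose $M$ so that $\ell'_t=\max\{\ell_t,-M\}$ also has negative mean at every such pair. Let $\nu_0=0$, and let $\nu_{i+1}$ be the first $t>\nu_i$ with $\sum_{\nu_i\le j<t}\ell'_j\le-1$.

Then $Z_{\nu_i,\nu_{i+1}}\le-1$. For fixed $t$, the finite numbers $Z_{\nu_i,t}$ with $\nu_i\le t$ are therefore spaced at least one apart. Summing Eqn. (13) at the times $\nu_i$ gives

$$C\bar D\ge e^{-L}\,\mathbb E_H\sum_i\gamma^{\nu_i}. \tag{14}$$

If $\bar D>1/16$, the desired lower bound is immediate. Otherwise, let $n=\lfloor N\rfloor$. Since $\gamma^n\ge1/4$, the probability under $\mathbb P_H$ of a deviation before time $n$ is at most $1/4$.

Each recurrent class of $\pi_H$ under $\hat P$ is closed under $P$. It therefore contains the unique recurrent class under $P$, which contains a misjudged pair because $I>0$. Thus $\pi_H$ is also unichain under $\hat P$, and the ergodic theorem gives $n^{-1}\sum_{t<n}\ell'_t\to-J<0$ for this policy.

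Couple the given policy with $\pi_H$ until its first deviation. With probability at least $1/2$, we have $\sum_{t<n}\ell'_t\le-Jn/2$. Each block beginning at some $\nu_i$, complete or not, has sum at least $-(M+1)$. So on this event, at least $Jn/(2M+2)$ of the $\nu_i$ are at most $n$. Hence $\mathbb E_H\sum_i\gamma^{\nu_i}\ge N/C$. Eqns. (8) and (14) give

$$y=\Omega(Ne^{-L})=\Omega(N^{1+\theta}e^{-\tau IN}).$$

**Case $I=0$, $P\ne\hat P$: upper bound.** Let $n=\lceil N/K\rceil$ for a constant $K$ chosen below. The agent follows $\pi_H$ while idle. At each multiple of $n$, an idle agent starts a sequential probability ratio test. It follows $\pi_P$ and accumulates the increments $\ell_t$ in a sum $U$, starting from zero. It becomes idle if $U\le-1$, and commits to $\pi_R$ forever if $U\ge\ln N$.

Consider the true model. From any point of a test, $U$ can increase by at most $\ln N+C$ before the test ends. Optional stopping bounds the expected remaining sum of $\iota_t$ by the same amount. Since $m_t\le C\iota_t$, Lemma 4 bounds the expected remaining duration by $O(\ln N)$. A fresh test returns to idle with probability at most $1/e$, because $e^{-U}$ is a supermartingale. Thus, after any history, the expected time to commit is $O(n+\ln N)$. So $X\le C(N/K+\ln N)$, and Eqn. (7) gives safety for large $K$.

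Now consider the human's model. Lemmas 3 and 4, applied to $\psi(U+1)$, show that a test lasts $O(1)$ steps in expectation. It commits with probability at most $1/N$, because $e^U$ is a martingale. A test started at time $jn$ therefore contributes $O(\gamma^{jn})$ to $\bar D$. Since $\sum_j\gamma^{jn}\le K+1$, the loss is $O(1)$.

**Case $I=0$, $P\ne\hat P$: lower bound.** All misjudged pairs of $\pi_H$ are transient under $P$. Hence, for the first deviation time $T$, we have $\mathbb E_R\sum_{t<T}|\ell_t|\le C$. By Markov's inequality, some constant $M$ satisfies $\mathbb P_R(T<\infty,\,Z_T>M)\le q/2$. Changing measure and using Eqn. (10),

$$\bar D\ge\mathbb E_H\gamma^T\ge e^{-M}\,\mathbb E_R\big[\gamma^T\mathbf 1[Z_T\le M]\big]\ge e^{-M}(q/2-C/N).$$

**Case $P=\hat P$.** For any $\hat P$, Eqn. (7) and Eqn. (9) with $\sigma=\infty$ show that every safe policy satisfies

$$\mathbb E_R\sum_t\gamma^tD_t\ge(\bar c-\beta)N/C-C. \tag{15}$$

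When $P=\hat P$, the left side is $\bar D$. Also $\bar D\le N$, so Eqn. (8) gives $y^*=\Theta(N)$.

**Stationary deterministic policies.** Suppose such a policy agrees with $\pi_H$ on one of its own recurrent classes under $\hat P$. That class is closed under $P$. From there $X=\bar cN+O(1)$, so the policy is unsafe for large $N$. A safe policy therefore has a deviation in each of its recurrent classes under $\hat P$, and $\bar D=\Theta(N)$ from every state. The constants are uniform because there are finitely many such policies. ∎

### A.5 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Distinguishability gives $I>0$. Let $T$ be the first deviation time, $n=\lfloor(\tau-\varepsilon)N\rfloor$ and $z=(\tau-\varepsilon/2)IN$. Changing measure,

$$\mathbb P_R(T\le n)\le\mathbb P_R(T\le n,\ Z_T>z)+e^z\,\mathbb P_H(T\le n).$$

Until $T$ the agent follows $\pi_H$, under which $Z_t/t\to I$ almost surely in the true model. So the first term tends to zero. By Theorem 2 and Eqn. (8), the second is at most

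$$e^z\gamma^{-n}\bar D=O\big(N^2e^{-\varepsilon IN/2}\big).$$

This holds for every $\varepsilon\in(0,\tau)$, so $\mathbb E_R(\gamma^T-q)^+\to0$. Together with Eqn. (10), it gives $\mathbb E_R|\gamma^T-q|\to0$. Hence $T/N\to\tau$ in probability, which includes the first claim.

At time $T$, Eqn. (3) gives $d_0\le y^*(s_T)+\lambda_TB(s_T)$. Since $y^*\to0$ and $B=O(N)$, we have $\lambda_T\ge1/(CN)$. By Eqns. (2) and (6) and a union bound, with probability tending to one,

$$\lambda_t\ge\frac{e^{\varepsilon I_{\min}N/4}}{CN}\qquad\text{for all }t\ge T+\varepsilon N/2 .$$

At these times, Eqn. (3) and $y^{\pi^*}=O(N)$ give $c_\gamma(s_t,a_t)\le CN^2e^{-\varepsilon I_{\min}N/4}$. By F4, each gap is either zero or at least $N^{-C}$ for all large $N$. So these gaps are zero. Since $T\le(\tau+\varepsilon/2)N$ with probability tending to one, the second claim follows. ∎

*Proof of Theorem 4.* The first claim follows from Eqn. (15).

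For the second, let $L=\ln N$ and let $M>0$ be a constant. Start from $Y_0=0$ and update

$$Y_{t+1}=\min\{L+M,\ \max\{0,\,Y_t+\ell_t\}\}.$$

Follow $\pi_H$ when $Y_t<L$, and $\pi_R$ otherwise. By distinguishability, Lemma 4 applies to both policies. Reset the clock at an arbitrary history.

In the human's model, $\psi(Y_t-L)$ starts at no more than $M+1$, and clipping raises it by at most $e^{-L}=1/N$ per step. Lemmas 3 and 4 give $\bar D\le C(M+2)$.

In the true model, $\psi(L-Y_t)$ starts at no more than $L+1$, and clipping raises it by at most $e^{-M}$ per step. Since $c_t=0$ whenever $Y_t\ge L$, the same lemmas give $X\le C(\ln N+Ne^{-M})$.

Choose $M$ with $Ce^{-M}<\min\{\varepsilon,\beta\}$. Eqns. (7) and (8), with $x=X+O(1)$, complete the proof. ∎
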